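\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\thetahat{\hat{\theta}}
\def\bex{\beta_{\rm ex}}
\def\biid{\beta_{\rm iid}}
\def\kb{\bar{\kappa}}

\title{Conformal Risk Control of Gradients:\\ Sharp Stability of Regularized ERM under Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithmic stability extends conformal risk control to multidimensional parameters.
For regularized empirical risk minimization (ERM) with convex, $1$-Lipschitz, smooth losses, Angelopoulos (2026) bounded the leave-one-out stability of the gradient by $O(\kappa/n)$, where $\kappa$ is the ratio of smoothness to regularization.
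We determine how far this bound can be improved for $\kappa\ge1$.
For exchangeable data in dimension $d$, the worst case is $\min\{1,\kappa^{a_d}/n\}$ up to absolute constants, where $a_1=0$, $a_2=1/2$, and $a_d=(d-1)/(d+1)$ for $d\ge3$.
For i.i.d.\ data and $d\ge2$, the worst case has order $\sqrt{\kappa\min\{\kappa,d\}}/n$ when $\kappa d\le n$, and we determine it within a factor $O(\sqrt{\log(e\kappa)})$ otherwise.
The lower bounds are explicit examples and concern ERM only.
The exchangeable upper bound comes from a maximal inequality for gradients of convex functions.
\end{abstract}

\section{Introduction}

Let $D_{1:n+1}=(Z_1,\ldots,Z_{n+1})$ be exchangeable, with $n$ calibration points followed by one test point.
Given a loss $\ell(z;\theta)$ with $\theta\in\R^d$ and a level $\lambda>0$, regularized empirical risk minimization (ERM) is the algorithm
\[
\A(D)=\argmin_{\theta\in\R^d}\ \hat R_D(\theta)+\frac\lambda2\|\theta\|^2,
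\qquad \hat R_D(\theta)=\frac1{|D|}\sum_{z\in D}\ell(z;\theta).
\]
Write $\thetahat_k=\A(D_{1:k})$, and write $\thetahat_{-i}$ for the fit on $D_{1:n+1}$ without $Z_i$.
We would like the expected test gradient $\E[\nabla\ell(Z_{n+1};\thetahat_n)]$ to be small.
For $d=1$ and convex $\ell$, the gradient is monotone, as the losses in conformal risk control are~\cite{ABFLS}.
For $d>1$, its coordinates can express the bias or miscoverage on several overlapping groups~\cite{A26,GCC}.

Angelopoulos~\cite{A26} reduced this task to stability. Define
\begin{equation}\label{eq:Delta}
\Delta=\E\left[\frac1{n+1}\sum_{i=1}^{n+1}\Big(\nabla\ell(Z_i;\thetahat_{-i})-\nabla\ell(Z_i;\thetahat_{n+1})\Big)\right].
\end{equation}
In the language of that paper, $\A$ is $\beta\mathbf 1_d$-stable with respect to $\nabla\ell$ when every coordinate of $\Delta$ is at most $\beta$.
Exchangeability and the first-order condition for $\thetahat_{n+1}$ give
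\begin{equation}\label{eq:test}
\E\big[\nabla\ell(Z_{n+1};\thetahat_n)\big]=\Delta-\lambda\E[\thetahat_{n+1}].
\end{equation}
So $\Delta$ is exactly the error caused by not seeing the test point.

Call $\ell$ \emph{admissible} if every $\ell(z;\cdot)$ is convex and differentiable, with a gradient that is $\rho$-Lipschitz and has norm at most $1$.
Let $\kappa=\rho/\lambda$ be the condition number.
Let $\bex(n,d,\kappa)$ be the supremum of $\max_j\Delta_j$ over admissible losses and exchangeable distributions, and let $\biid(n,d,\kappa)$ be the same supremum over i.i.d.\ distributions.
Proposition~7 of~\cite{A26} gives
\begin{equation}\label{eq:source}
\biid\le\bex\le\frac{2\kappa}{n+1}.
\end{equation}
The factor $\kappa$ matters, because $\lambda$ must be small for the last term of~\eqref{eq:test} to be small.
Our main theorem gives the correct factor in every dimension.

\begin{theorem}\label{thm:ex}
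Let $a_1=0$, $a_2=\frac12$, and $a_d=\frac{d-1}{d+1}$ for $d\ge3$.
There are absolute constants $c,C>0$ such that, for all $n,d\ge1$ and $\kappa\ge1$,
\[
c\,\min\left\{1,\frac{\kappa^{a_d}}{n}\right\}\ \le\ \bex(n,d,\kappa)\ \le\ C\min\left\{1,\frac{\kappa^{a_d}}{n}\right\}.
\]
\end{theorem}
\begin{proof}
We always have $\|\Delta\|\le2$. The rest of the upper bound is Proposition~\ref{prop:one} for $d=1$ and Proposition~\ref{prop:upper} for $d\ge2$.
The lower bound is Proposition~\ref{prop:caps} for $d\ne2$ and Proposition~\ref{prop:plane} for $d=2$.
\end{proof}

Thus~\eqref{eq:source} loses a power of $\kappa$ in every fixed dimension, and for $\kappa\le n$ it is tight as soon as $d\ge\log\kappa$.
Independence changes the answer.

\begin{theorem}\label{thm:iid}
Let $n\ge1$, $d\ge2$, $\kappa\ge1$, and $\kb=\min\{\kappa,n\}$.
Put $L=1$ if $\kappa d\le n$ and $L=\log(e\kappa)$ otherwise.
There are absolute constants $c,C>0$ such that
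\[
c\,\frac{\sqrt{\kb\min\{\kb,d\}}}{n}\ \le\ \biid(n,d,\kappa)\ \le\ C\,\frac{\sqrt{\kb\min\{\kb,dL\}}}{n}.
\]
\end{theorem}

For $\kappa\le n$, i.i.d.\ data therefore need a dimension nearly linear in $\kappa$ to attain~\eqref{eq:source}, whereas exchangeable data need only a logarithmic one.
The two settings also differ in the plane: at $\kappa=n^2$, $\bex$ is bounded away from zero while $\biid=O(\sqrt{\log(en)/n})$.
We prove Theorem~\ref{thm:iid} in Section~\ref{sec:iid} and the appendix.

The proof of~\eqref{eq:source} follows the classical route~\cite{BE}: bound the movement of the parameter, then multiply by $\rho$.
We know of no earlier improvement of it for this class under exchangeability.
Work on stability in gradients~\cite{Lei,NN} converts a given stability parameter into a generalization bound, and uniform convergence of gradients~\cite{MBM} gives i.i.d.\ bounds on the scale $\sqrt{d/n}$.
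A different guarantee in~\cite{A26}, for bounded losses on a grid, was sharpened and matched by a lower bound in~\cite{ALG}.
Without smoothness, uniform laws for subdifferentials fail already in the plane~\cite{TR}, and empirical minimizers can have large population gradients~\cite{ADS1}.
For i.i.d.\ data, adding a random linear term to ERM restores stationarity at rate $\sqrt{d/n}$ in expected norm~\cite{ADS2}.
Here we keep the deterministic algorithm of~\cite{A26} and study its signed error $\Delta$, which can be much smaller than $n^{-1/2}$.

\subsection{ERM is Stable in One Dimension}

We begin with $d=1$, where monotonicity removes the condition number.
Let $F=\hat R_{1:n+1}+\frac\lambda2\|\cdot\|^2$ be the full-data objective, and let $\hat R_{-i}$ be the empirical risk without $Z_i$.
In any dimension, the first-order condition $\nabla\hat R_{-i}(\thetahat_{-i})+\lambda\thetahat_{-i}=0$ gives the following identity, also used in~\cite{A26}:
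\begin{equation}\label{eq:loo}
\nabla F(\thetahat_{-i})=\frac{\nabla\ell(Z_i;\thetahat_{-i})-\nabla\hat R_{-i}(\thetahat_{-i})}{n+1}.
\end{equation}

\begin{proposition}\label{prop:one}
For every $\kappa$, we have $\bex(n,1,\kappa)\le4/(n+1)$.
\end{proposition}
\begin{proof}
Let $\theta_-$ and $\theta_+$ be the smallest and largest of $\thetahat_{n+1}$ and the leave-one-out fits.
By monotonicity,
\[
|\ell'(Z_i;\thetahat_{-i})-\ell'(Z_i;\thetahat_{n+1})|\le\ell'(Z_i;\theta_+)-\ell'(Z_i;\theta_-).
\]
The average of the right-hand side over $i$ is at most $F'(\theta_+)-F'(\theta_-)$, which is at most $4/(n+1)$ by~\eqref{eq:loo}.
\end{proof}

The proof works because two fits are extreme for all the losses at once.
In higher dimensions, each loss can be extreme at its own fit.
We will replace $\theta_\pm$ by a distribution over the fits that puts mass near the extreme in every direction.

\section{Methods}

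\subsection{Setup and Notation}

We write $N=n+1$ and $[k]=\{1,\ldots,k\}$. Norms are Euclidean, losses are jointly measurable, and $c,C$ denote positive absolute constants whose values may change.
Replacing $\ell(z;\theta)$ by $s\ell(z;\theta/s)$ and $(\rho,\lambda)$ by $(\rho/s,\lambda/s)$ leaves $\Delta$ unchanged.
Hence $\bex$ and $\biid$ depend on $(\rho,\lambda)$ only through $\kappa$.

We use two standard inequalities. If $f$ is convex with a $\rho$-Lipschitz gradient, then
\begin{align}
\|\nabla f(x)-\nabla f(y)\|^2&\le2\rho\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big),\label{eq:self}\\
\|\nabla f(x)-\nabla f(y)\|^2&\le\rho\,\langle\nabla f(x)-\nabla f(y),x-y\rangle.\label{eq:coco}
\end{align}
Also, if $\hat R_{1:N}$ is $\mu$-strongly convex for some $\mu\ge0$, then $\|\nabla F(\theta)\|\le\epsilon$ implies
\begin{equation}\label{eq:near}
\|\theta-\thetahat_N\|\le\frac{\epsilon}{\mu+\lambda}
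\qquad\text{and}\qquad
\|\nabla\hat R_{1:N}(\theta)-\nabla\hat R_{1:N}(\thetahat_N)\|\le\epsilon.
\end{equation}
The first bound is strong convexity. For the second, note that $\nabla F(\theta)$ is the sum of $\nabla\hat R_{1:N}(\theta)-\nabla\hat R_{1:N}(\thetahat_N)$ and $\lambda(\theta-\thetahat_N)$, whose inner product is nonnegative.
The proof of~\eqref{eq:source} uses only the first bound. Our improvement comes from the second.

\subsection{Stability under Exchangeability}

\subsubsection{A Maximal Inequality}

Let $T\subset\R^d$ be finite, and suppose its convex hull $K$ has nonempty interior.
Given a center $o$ in the interior of $K$, define the cap with direction $p\in\R^d$ and depth $h$ by
\[
T(p,h)=\Big\{\theta\in T:\ \langle p,\theta-o\rangle\ge(1-h)\max_{x\in K}\langle p,x-o\rangle\Big\}.
\]

\begin{lemma}\label{lem:caps}
There is an absolute constant $A\ge1$ for which the following hold.
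\begin{enumerate}
\item[(a)] Let $o$ be the centroid of $K$. For each $h\in(0,\frac12]$, there is a probability measure $\nu_h$ on $T$ with $\nu_h(T(p,h))\ge A^{-d}h^{(d-1)/2}$ for all $p$.
\item[(b)] If $d=3$, there are a center $o$ and a single probability measure $\nu$ on $T$ with $\nu(T(p,h))\ge h/48$ for all $p$ and all $h\in(0,\frac12]$.
\end{enumerate}
\end{lemma}

The appendix derives (a) from a theorem of Nasz\'odi, Nazarov and Ryabogin~\cite{NNR}, and (b) from the projection argument of Dudley~\cite{Dud} and Bronshtein and Ivanov~\cite{BI}.
We use the lemma to bound how far individual gradients can move on a set where their average moves little.

\begin{proposition}\label{prop:max}
Let $d\ge2$, and let $f_1,\ldots,f_N:\R^d\to\R$ be convex with $\rho$-Lipschitz gradients and average $\bar f$.
Let $T$ be a finite set containing $\theta_0$, and suppose that
\[
\|\theta-\theta_0\|\le r\quad\text{and}\quad\|\nabla\bar f(\theta)-\nabla\bar f(\theta_0)\|\le\epsilon\qquad\text{for all }\theta\in T,
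\]
where $r,\epsilon>0$ and $\kappa:=\rho r/\epsilon\ge1$.
Then $G_i=\max_{\theta\in T}\|\nabla f_i(\theta)-\nabla f_i(\theta_0)\|$ satisfies
\[
\frac{|\{i:G_i>t\}|}{N}\le\left(\frac{C\epsilon\,\kappa^{a_d}}{t}\right)^2\qquad\text{for all }t>0.
\]
\end{proposition}

\begin{proof}
Since $a_2=a_3$, a dummy coordinate reduces $d=2$ to $d=3$.
By translating and rescaling, assume $\theta_0=0$ and $r=\epsilon=1$, so that $\rho=\kappa$.
Adding the scaled basis vectors $e_j/\kappa$ to $T$ preserves the hypotheses and can only increase $G_i$.
We may therefore assume that $K=\operatorname{conv}T$ has nonempty interior.
Take the center $o$ from Lemma~\ref{lem:caps}(b) if $d=3$, and from Lemma~\ref{lem:caps}(a) if $d\ge4$.

Let $u_i(\theta)=f_i(\theta)-f_i(0)-\langle\nabla f_i(0),\theta\rangle\ge0$, and let a bar denote an average over $i$.
By~\eqref{eq:self},
\begin{equation}\label{eq:grad-u}
\|\nabla u_i\|^2\le2\kappa u_i.
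\end{equation}
On $T$ we have $\bar u(\theta)\le\langle\nabla\bar u(\theta),\theta\rangle\le1$, so $\bar u(o)\le1$ by convexity. Define
\[
w_i(\theta)=u_i(o)+\langle\nabla u_i(\theta),\theta-o\rangle.
\]
Convexity gives $w_i\ge u_i$. Since $\|\theta-o\|\le2$ on $T$, we obtain
\begin{equation}\label{eq:w}
w_i\ge0\quad\text{and}\quad\bar w\le3\qquad\text{on }T.
\end{equation}

For $h\in[0,1]$, let $K_h=o+(1-h)(K-o)$ and $\psi_i(h)=\max_{K_h}u_i$.
The function $\psi_i$ is continuous and nonincreasing, and $\bar\psi(1)=\bar u(o)\le1$.
We claim that for each $i$ and $h\in(0,\frac12]$ there is a direction $p$ such that
\begin{equation}\label{eq:key}
w_i(\theta)\ge\frac{\psi_i(h)-\psi_i(2h)}{2h}\qquad\text{for all }\theta\in T(p,h).
\end{equation}
Let $x$ maximize $u_i$ on $K_h$, and take $p=\nabla u_i(x)$.
Any $\theta\in T(p,h)$ has $\langle p,\theta-x\rangle\ge0$, so $u_i(\theta)\ge u_i(x)=\psi_i(h)$.
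Moreover, $\theta-2h(\theta-o)\in K_{2h}$. Hence
\[
\psi_i(2h)\ge u_i(\theta)-2h\langle\nabla u_i(\theta),\theta-o\rangle\ge\psi_i(h)-2h\,w_i(\theta),
\]
which proves~\eqref{eq:key}.

\emph{The case $d=3$.}
Fix $i$, and put $\delta_j=\psi_i(2^{-j})-\psi_i(2^{1-j})$ for $j\ge1$.
By~\eqref{eq:key} and Lemma~\ref{lem:caps}(b), $w_i\ge2^{j-1}\delta_j$ on a set of $\nu$-measure at least $2^{-j}/48$.
The decreasing rearrangement of $w_i$ is therefore at least $2^{j-1}\delta_j$ on the interval $(2^{-j-1}/48,\,2^{-j}/48)$.
These intervals are disjoint and $w_i\ge0$, so
\[
\int w_i\,d\nu\ge\frac1{192}\sum_{j\ge1}\delta_j=\frac{\psi_i(0)-\psi_i(1)}{192}.
\]
Averaging over $i$ and using~\eqref{eq:w} gives $\bar\psi(0)\le577$.
By~\eqref{eq:grad-u}, the average of $G_i^2$ is at most $1154\kappa$. Markov's inequality finishes this case.

\emph{The case $d\ge4$.}
Put $s=(d-3)/2\ge\frac12$. Integrating $w_i$ against $\nu_h$ and using~\eqref{eq:w} and~\eqref{eq:key} gives
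\[
\bar\psi(h)-\bar\psi(2h)\le6A^dh^{-s}.
\]
Summing a geometric series yields $\bar\psi(2^{-j})\le22A^d2^{js}$ for all $j\ge0$.
By monotonicity, $\bar\psi(h)\le22A^d(2/h)^s$ for all $h\in(0,1]$.

Since $G_i\le\kappa$, we may assume $t\le\kappa$. Set $h=t/(4\kappa)$.
If $\|\nabla u_i(\theta)\|>t$ for some $\theta\in T$, then the point $\theta'=\theta-h(\theta-o)\in K_h$ has $\|\nabla u_i(\theta')\|\ge t-2\kappa h=t/2$.
By~\eqref{eq:grad-u}, this forces $\psi_i(h)\ge t^2/(8\kappa)$. Markov's inequality gives
\[
\frac{|\{i:G_i>t\}|}{N}\le\frac{8\kappa}{t^2}\cdot22A^d\left(\frac{8\kappa}{t}\right)^{\frac{d-3}2}
\le\left(\frac{32A^2\,\kappa^{\frac{d-1}{d+1}}}{t}\right)^{\frac{d+1}2}.
\]
The left-hand side is at most $1$, so we may lower the outer exponent to $2$.
\end{proof}

\subsubsection{Risk Control on the Gradient}

We now apply the maximal inequality to the leave-one-out fits.
Like Proposition~7 of~\cite{A26}, the result allows unbounded gradients and uses any strong convexity of the empirical risk.
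Unlike that proposition, it needs a common smoothness constant and a third moment.

\begin{proposition}\label{prop:upper}
Let $d\ge2$, let $D_{1:n+1}$ be exchangeable, and let each $\ell(z;\cdot)$ be convex with a $\rho$-Lipschitz gradient.
Suppose that $\hat R_{1:n+1}$ is almost surely $\mu$-strongly convex, where $\mu,\lambda\ge0$ and $0<\mu+\lambda\le\rho$.
If $\lambda=0$, assume that minimizers exist and that $\A$ selects one symmetrically. Then
\[
\E\big\|\nabla\ell(Z_{n+1};\thetahat_n)-\nabla\ell(Z_{n+1};\thetahat_{n+1})\big\|
\le\frac{C}{n+1}\left(\frac{\rho}{\mu+\lambda}\right)^{a_d}
\Big(\E\big\|\nabla\ell(Z_{n+1};\thetahat_n)-\nabla\hat R_{1:n}(\thetahat_n)\big\|^3\Big)^{1/3}.
\]
In particular, $\|\Delta\|\le C\kappa^{a_d}/(n+1)$ for admissible losses with $\kappa=\rho/\lambda\ge1$.
\end{proposition}

\begin{proof}
Fix the data. Let $\epsilon_i=\|\nabla F(\thetahat_{-i})\|$ and $\sigma=(\frac1N\sum_i\epsilon_i^3)^{1/3}$.
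If $\sigma=0$, all fits coincide. Otherwise, partition $[N]$ into
\[
I_0=\{i:\epsilon_i\le\sigma\},\qquad I_j=\{i:2^{j-1}\sigma<\epsilon_i\le2^j\sigma\}\quad(j\ge1).
\]
Markov's inequality gives $|I_j|/N\le8^{1-j}$.
By~\eqref{eq:near}, Proposition~\ref{prop:max} applies to the $N$ functions $\ell(Z_i;\cdot)$ with
\[
\theta_0=\thetahat_N,\qquad T=\{\thetahat_N\}\cup\{\thetahat_{-i}:i\in I_j\},\qquad\epsilon=2^j\sigma,\qquad r=\frac{\epsilon}{\mu+\lambda}.
\]
Writing $t_j=C2^j\sigma(\rho/(\mu+\lambda))^{a_d}$, we get
\[
\frac1N\sum_{i\in I_j}\big\|\nabla\ell(Z_i;\thetahat_{-i})-\nabla\ell(Z_i;\thetahat_N)\big\|
\le\int_0^\infty\min\Big\{8^{1-j},\frac{t_j^2}{t^2}\Big\}\,dt=2t_j\,8^{(1-j)/2}.
\]
The sum over $j$ is at most $C\sigma(\rho/(\mu+\lambda))^{a_d}$.
Take expectations, and bound $\E[\sigma]$ using Jensen's inequality, \eqref{eq:loo}, and exchangeability.
\end{proof}

\subsection{Unstable Exchangeable Datasets}\label{sec:lower}

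Our exchangeable examples are random orderings of one fixed dataset.
By scaling, take $\lambda=1/n$ and $\rho=\kappa/n$.
We will choose admissible functions $f_1,\ldots,f_N$ with $\sum_i\nabla f_i(0)=0$.
We then set $\ell(i;\cdot)=f_i$ and let $D_{1:N}$ be a uniformly random permutation of $[N]$.
The full-data fit is $0$, and the fit $\theta_i$ that omits $f_i$ is the unique solution of
\begin{equation}\label{eq:fit}
\theta_i+\sum_{j=1}^N\nabla f_j(\theta_i)=\nabla f_i(\theta_i).
\end{equation}
Consequently, $\Delta=\frac1N\sum_i\nabla f_i(\theta_i)$.

\subsubsection{Separated Directions}

The first example places the leave-one-out fits in disjoint caps of a ball, and bends each loss just before its own fit.
A ball has room for about $M=h^{-(d-1)/2}$ caps of depth $h$.
The bound on gradients permits a bend of order $M/n$, and smoothness permits one of order $\kappa h/n$. Balancing these gives the exponent.
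Hinges in separated directions were used in~\cite[Section~1.3]{ADS1} to show that some empirical minimizer of a nonsmooth loss can be far from stationary.

\begin{proposition}\label{prop:caps}
For all $n,d\ge1$ and $\kappa\ge1$, there is an example of the form above with
\[
\Delta_1\ge\frac1{136}\min\left\{1,\frac{\kappa^{(d-1)/(d+1)}}{n+1}\right\}.
\]
Each of its losses depends on $\theta$ through a single linear predictor.
\end{proposition}

\begin{proof}
Let $M=\min\{\lfloor N/2\rfloor,\lfloor\kappa^{(d-1)/(d+1)}\rfloor\}\ge1$.
Put $h=\frac14M^{-2/(d-1)}$ if $d\ge2$, and $h=\frac14$ if $d=1$. In both cases, $\kappa h\ge M/4$.

There are unit vectors $v_1,\ldots,v_M$ with
\[
\langle v_k,e_1\rangle\ge1/\sqrt2,\qquad0\le\langle v_k,v_l\rangle\le1-h\quad(k\ne l).
\]
For $d=1$, we have $M=1$ and take $v_1=e_1$.
For $d\ge2$, take a maximal $\sqrt{2h}$-separated subset of the ball of radius $1/\sqrt2$ in $\R^{d-1}$.
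By comparing volumes, it has at least $(4h)^{-(d-1)/2}=M$ points. Lift $M$ of them by $y\mapsto(\sqrt{1-\|y\|^2},\,y)$.

Let $m=\lfloor N/(2M)\rfloor$, so that $N/4\le mM\le N/2$. Define
\[
g=\frac{M}{8N},\qquad b=\frac12+(m-1)g,\qquad w=\frac{mb}{N-mM}\sum_{k=1}^Mv_k.
\]
Let $\phi:\R\to\R$ have a derivative that equals $b$ on $(-\infty,\frac{1-h}2]$, equals $b+g$ on $[\frac12,\infty)$, and is linear in between.
The dataset has $m$ copies of $\theta\mapsto\phi(\langle v_k,\theta\rangle)$ for each $k$, and $N-mM$ copies of $\theta\mapsto-\langle w,\theta\rangle$.
These functions are admissible, because $b+g=\frac12+mg\le1$, $\|w\|\le b$, and $2g/h\le\kappa/N$.
Their gradients sum to
\[
m\sum_{k=1}^M\big(\phi'(\langle v_k,\theta\rangle)-b\big)v_k.
\]
This sum vanishes at $0$ and at $-w$, and it equals $mgv_k$ at $v_k/2$.
By~\eqref{eq:fit}, omitting a linear loss gives the fit $-w$.
Since $\frac12+mg=b+g$, omitting a copy of the $k$th bent loss gives the fit $v_k/2$. Therefore
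\[
\Delta=\frac{mg}{N}\sum_{k=1}^Mv_k,\qquad\Delta_1\ge\frac{mMg}{\sqrt2N}\ge\frac{M}{32\sqrt2\,N}.
\]
Finally, $M\ge\frac13\min\{N,\kappa^{(d-1)/(d+1)}\}$.
\end{proof}

\subsubsection{Coupled Coordinates}

In the plane, separated directions give only $\kappa^{1/3}$.
The next example gets $\sqrt\kappa$ by coupling a coordinate of high curvature to one of low curvature.
It exploits the correlation between a datapoint's Hessian and its gradient, which also appears in the classical second-order bias of M-estimators~\cite{RSU}.
For $\gamma>0$, let $H_\gamma$ be the Huber function with $H_\gamma(0)=0$ whose derivative at $s$ is $\gamma s$ clipped to $[-\frac14,\frac14]$.

\begin{proposition}\label{prop:plane}
For all $n\ge1$, $d\ge2$ and $\kappa\ge1$, there is an example of the form above with
\[
\Delta_1\ge\frac1{12}\min\left\{1,\frac{\sqrt\kappa}{n+1}\right\}.
\]
\end{proposition}

\begin{proof}
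We use only the first two coordinates, written $(t,x)$.
Let $\kappa_0=\min\{\kappa,N^2\}$ and $M=\lfloor N/2\rfloor$, and define
\[
\gamma=\frac{\kappa_0}{2N},\qquad b=\frac1{\sqrt{\kappa_0}},\qquad\eta=\frac{\gamma}{1+2M\gamma},\qquad y=\frac{b}{4(1-\eta)},\qquad a=\frac{1+2M\gamma b^2}{4}-\gamma by.
\]
Then $0<\eta\le\frac12$, so $y\in[\frac b4,\frac b2]$ and $\gamma y\le\frac14$. Since $\gamma b^2=1/(2N)$, we also have $a\in[0,\frac38]$.
The dataset has $M$ copies of each of
\[
f_\pm(t,x)=\pm ax+H_\gamma(t\pm bx),
\]
and one zero function if $N$ is odd.
Each gradient has norm at most $\frac38+\frac{\sqrt2}4<1$ and Lipschitz constant at most $\gamma(1+b^2)\le\kappa/N$. The gradients sum to zero at the origin.

At $(t,x)=(\eta y,\frac14)$, we have $t+bx=y$ and $t-bx=(2\eta-1)y$. Both values lie in the quadratic range of $H_\gamma$.
The left-hand side of~\eqref{eq:fit} at this point is thus
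\[
\Big((1+2M\gamma)\eta y,\ \tfrac14(1+2M\gamma b^2)\Big)=(\gamma y,\ a+\gamma by)=\nabla f_+(t,x).
\]
So this point is the fit omitting a copy of $f_+$.
By symmetry, the fit omitting a copy of $f_-$ is $(\eta y,-\frac14)$. Hence
\[
\Delta_1=\frac{2M}{N}\gamma y\ge\frac23\cdot\frac{\gamma b}{4}=\frac{\sqrt{\kappa_0}}{12N}.\qedhere
\]
\end{proof}

\subsubsection{Tuning the Regularization}

Balancing the two terms of~\eqref{eq:test} using~\eqref{eq:source} controls the test gradient at rate $n^{-1/2}$.
Our bounds give the best rate available from any deterministic choice of $\lambda$.

\begin{corollary}\label{cor:tune}
Consider admissible losses with $\rho=1$ and exchangeable data for which $\hat R_{1:n+1}$ almost surely has a minimizer of norm at most $1$.
With the supremum taken over this class,
\[
c\,n^{-1/(1+a_d)}\le\inf_{\lambda>0}\ \sup\ \big\|\E[\nabla\ell(Z_{n+1};\thetahat_n)]\big\|\le C\,n^{-1/(1+a_d)}.
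\]
The rate is $n^{-1}$ for $d=1$, $n^{-2/3}$ for $d=2$, and $n^{-\frac12-\frac1{2d}}$ for $d\ge3$.
\end{corollary}

\begin{proof}
Let $\lambda_0=n^{-1/(1+a_d)}\le1$, so that $\lambda_0^{-a_d}/n=\lambda_0$.
The norm of $\thetahat_N$ is at most that of any unregularized minimizer.
So~\eqref{eq:test} and the norm bounds on $\Delta$ in Propositions~\ref{prop:one} and~\ref{prop:upper} give the upper bound at $\lambda=\lambda_0$.

For $\lambda<\lambda_0$, rescale the examples of Propositions~\ref{prop:caps} and~\ref{prop:plane} to $\rho=1$.
The origin minimizes their full-data risk, so their expected test gradient is $\Delta$. For one of them, $\Delta_1\ge c\lambda_0$.
For $\lambda\ge\lambda_0$, use a deterministic loss of $\theta_1$ alone whose derivative is $\theta_1+1$ clipped to $[-1,1]$.
Its test gradient has norm $\lambda/(1+\lambda)\ge\lambda_0/2$.
\end{proof}

\subsection{Stability for I.I.D.\ Data}\label{sec:iid}

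Theorem~\ref{thm:iid} combines the next two propositions.
The first extends the coupling of Proposition~\ref{prop:plane} to many coordinates of low curvature.

\begin{proposition}\label{prop:iid-lower}
In the setting of Theorem~\ref{thm:iid}, $\biid(n,d,\kappa)\ge c\sqrt{\kb\min\{\kb,d\}}/n$.
\end{proposition}

\begin{proof}
Take $\lambda=1/n$ and $\rho=\kappa/n$. Let $m=\min\{d-1,\lfloor\kb\rfloor\}$, $\gamma=\kb/(3n)$, and $b=\sqrt{m/\kb}\le1$.
We use the first $m+1$ coordinates, written $(t,x_1,\ldots,x_m)$.
Let $Z=(J,S)$ be uniform on $[m]\times\{-1,1\}$, and set
\[
\ell(Z;t,x)=\tfrac14Sx_J+H_\gamma(t+bSx_J)+H_\gamma(t).
\]
The gradient has norm at most $(2+\sqrt2)/4$ and Lipschitz constant at most $3\gamma\le\rho$, so $\ell$ is admissible.

We first show that the first coordinate $\hat t_n$ of $\thetahat_n$ is pushed upward.
Multiplied by $n$, the objective is
\[
\Phi(t,x)=\sum_{i=1}^n\ell(Z_i;t,x)+\tfrac12(t^2+\|x\|^2).
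\]
Let $n_j=|\{i\le n:J_i=j\}|$ and $U_j=\sum_{i\le n:J_i=j}S_i$.
The minimizer $x^0$ of $\Phi(0,\cdot)$ solves $x^0_j+n_jbH_\gamma'(bx_j^0)=-U_j/4$.
So $x_j^0$ and $U_j$ have opposite signs, and
\begin{equation}\label{eq:x0}
|x_j^0|\ge\frac{|U_j|}{4(1+n_jb^2\gamma)},\qquad Q:=-\partial_t\Phi(0,x^0)=\sum_{j=1}^m|U_j|\,H_\gamma'(b|x_j^0|)\in\Big[0,\frac n4\Big].
\end{equation}
The function $\Psi(t)=\min_x\Phi(t,x)$ is convex.
At each point it is touched from above by some $\Phi(\cdot,x)$, whose derivative is Lipschitz with constant $1+2n\gamma\le2\kb$.
Hence $\Psi$ is differentiable, $\Psi'$ is $2\kb$-Lipschitz, and $\Psi'(0)=-Q$.
It follows that $\hat t_n\ge Q/(2\kb)\ge0$.
The sign argument holds for any sample size and any positive ridge weight, so $\hat t_{n+1}\ge0$ as well.

Since $H_\gamma'$ is odd and nondecreasing, $H_\gamma'(t+s)+H_\gamma'(t-s)\ge0$ whenever $t\ge0$.
Averaging over the independent sign of the test point and using~\eqref{eq:test} gives
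\[
\Delta_1=\E[\partial_t\ell(Z_{n+1};\thetahat_n)]+\lambda\E[\hat t_{n+1}]\ge\E[H_\gamma'(\hat t_n)]\ge\E\Big[\min\Big\{\frac14,\frac{Q}{6n}\Big\}\Big]=\frac{\E[Q]}{6n}.
\]

It remains to bound $\E[Q]$. Let $\tau=n/m\ge1$, so that $\E[U_j^2]=\tau$ and $\E[U_j^4]\le\tau+3\tau^2\le4\tau^2$.
By the Paley--Zygmund and Markov inequalities, the event $\{U_j^2\ge\tau/2,\ n_j\le32\tau\}$ has probability at least $\frac1{16}-\frac1{32}=\frac1{32}$.
On this event, \eqref{eq:x0} and $b^2\gamma=1/(3\tau)$ give $|x_j^0|\ge\sqrt{\tau/2}/48$, and hence $H_\gamma'(b|x_j^0|)\ge\sqrt{\kb/n}/(144\sqrt2)$.
Thus $\E[Q]\ge cm\sqrt{\tau\kb/n}=c\sqrt{m\kb}$. Finally, $m\ge\frac12\min\{\kb,d\}$.
\end{proof}

\begin{proposition}\label{prop:iid-upper}
In the setting of Theorem~\ref{thm:iid}, every admissible loss and i.i.d.\ distribution satisfy $\|\Delta\|\le C\sqrt{\kb\min\{\kb,dL\}}/n$.
\end{proposition}

The proof, given in the appendix, indexes each parameter by the gradient of the regularized population risk there.
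In that index, the individual gradients are $\sqrt\kappa$-Lipschitz in mean square, although they are only $\kappa$-Lipschitz pointwise.

\section{Discussion}

We have found the worst-case gradient stability of regularized ERM for admissible losses under exchangeability, up to absolute constants.
For i.i.d.\ data with $d\ge2$, the answer is equally precise when $\kappa d\le n$ or $d\ge\min\{\kappa,n\}$.
In the remaining range a factor of $\sqrt{\log(e\kappa)}$ separates our bounds, and we have not determined how much of it is necessary.

The lower bounds also apply to the conservative algorithm of~\cite[Proposition~8]{A26}, which adds $\gamma\mathbf 1_d^\top\theta$ to the objective, for any fixed $\gamma$ and $\lambda>0$.
That term only moves the center of the ridge penalty.
Admissibility is invariant under translation, so the worst-case stability is unchanged.

We do not prove a lower bound for all algorithms.
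The examples of Section~\ref{sec:lower} rely on knowing exactly where each fit will land, so they do not transfer to randomized methods such as that of~\cite{ADS2}.
It would be interesting to know the best dependence on $\kappa$ available to a deterministic symmetric algorithm.

\appendix
\section{Additional Proofs and Results}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
The cap with $p=0$ is all of $T$, so let $p\ne0$ and put $s(p)=\max_{x\in K}\langle p,x-o\rangle>0$.

Any random point $X\in K$ can be rounded to a random point $\Theta\in T$ with $\E[\Theta\mid X]=X$, using barycentric coordinates in a triangulation of $K$ with vertices in $T$.
Markov's inequality, applied conditionally on $X$ to the nonnegative variable $s(p)-\langle p,\Theta-o\rangle$, gives
\begin{equation}\label{eq:round}
\mathbb P\big(\Theta\in T(p,h)\big)\ge\tfrac12\,\mathbb P\big(\langle p,X-o\rangle\ge(1-h/2)s(p)\big).
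\end{equation}
In both parts, the required measure is the law of $\Theta$ for a suitable $X$.

(a) The main theorem of~\cite{NNR} states the following, for an absolute constant $A_0\ge1$.
If $K\subset\R^d$ is a convex body with centroid at the origin and $\varepsilon\in(0,\frac12)$, then some polytope $\Pi$ with at most $A_0^d\varepsilon^{-(d-1)/2}$ vertices satisfies $(1-\varepsilon)K\subset\Pi\subset K$.
Translate $o$ to the origin, take $\varepsilon=h/2$, and let $X$ be a uniformly random vertex of $\Pi$.
For every $p$, some vertex $x$ has $\langle p,x\rangle\ge(1-h/2)s(p)$. So~\eqref{eq:round} gives the claim with $A=2A_0$.

(b) The claim is affinely invariant. By John's theorem~\cite{John}, we may assume that $K$ contains the unit ball and lies in the ball of radius $3$, both centered at $o=0$.
Let $Y$ be uniform on the sphere of radius $6$, and let $X$ be the point of $K$ nearest to $Y$.

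Fix a unit vector $p$, so that $s(p)\ge1$, and let $x_0$ maximize $\langle p,\cdot\rangle$ on $K$.
The ray from $x_0$ in direction $p$ meets the sphere at $y_0=x_0+tp$ with $t\ge3$.
The projection inequality $\langle Y-X,x_0-X\rangle\le0$ gives
\[
t\langle p,x_0-X\rangle=\langle y_0-Y,x_0-X\rangle+\langle Y-X,x_0-X\rangle-\|x_0-X\|^2\le\tfrac14\|y_0-Y\|^2.
\]
Hence $\|y_0-Y\|^2\le6h$ implies $\langle p,X\rangle\ge s(p)-h/2\ge(1-h/2)s(p)$.
A spherical cap of chordal radius $\delta$ in $\R^3$ has area $\pi\delta^2$, so this event has probability $6h/144=h/24$.
Now apply~\eqref{eq:round}.
\end{proof}

We prove Proposition~\ref{prop:iid-upper} by chaining with data-dependent links, a technique developed in~\cite{AB}.
Each link uses the following standard bound.
Here $P$ is the law of $Z_1$, $P_n$ is the empirical measure of $D_{1:n}$, and $P\xi=\int\xi\,dP$.

\begin{lemma}\label{lem:select}
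Let $(\xi_s)$ be a countable family of real functions with $|\xi_s|\le b$, and let $q_s>0$ satisfy $\sum_sq_s\le1$.
Let $\hat s$ be an index depending on the i.i.d.\ sample $D_{1:n}$.
If $\E[P\xi_{\hat s}^2]\le V$ and $\E[\log(1/q_{\hat s})]\le I$, where $b,V,I>0$, then
\[
\E[(P-P_n)\xi_{\hat s}]\le2\sqrt{VI/n}+bI/n.
\]
\end{lemma}

\begin{proof}
For $0<t\le1/b$, let $Y_s=nt(P-P_n)\xi_s-nt^2P\xi_s^2$.
The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives $\E[e^{Y_s}]\le1$.
By Jensen's inequality,
\[
\E[Y_{\hat s}+\log q_{\hat s}]\le\log\E\Big[\sum_sq_se^{Y_s}\Big]\le0.
\]
So $\E[(P-P_n)\xi_{\hat s}]\le tV+I/(nt)$. Take $t=\min\{1/b,\sqrt{I/(nV)}\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid-upper}]
By~\eqref{eq:loo} and~\eqref{eq:near},
\begin{equation}\label{eq:move}
\|\thetahat_{-i}-\thetahat_N\|\le\frac{2}{\lambda N}\quad\text{for all }i,\qquad\text{and hence}\qquad\|\Delta\|\le\min\Big\{2,\frac{2\kappa}N\Big\}\le\frac{2\kb}{n}.
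\end{equation}
We may therefore assume $dL<\kb$.

\emph{Reparametrization.}
Subtracting $\ell(z;0)$ makes $R(\theta)=P\ell(\cdot;\theta)$ finite. Let $F_P=R+\frac\lambda2\|\cdot\|^2$.
The map $\nabla F_P$ is a bijection of $\R^d$, with a $\frac1\lambda$-Lipschitz inverse $y\mapsto\theta(y)$.
Put $g_y(z)=\nabla\ell(z;\theta(y))$. By smoothness and~\eqref{eq:coco},
\begin{equation}\label{eq:incr}
\|g_y-g_{y'}\|\le\kappa\|y-y'\|,\qquad P\|g_y-g_{y'}\|^2\le\rho\langle y-y',\theta(y)-\theta(y')\rangle\le\kappa\|y-y'\|^2.
\end{equation}
Let $\hat y=\nabla F_P(\thetahat_n)$, $W(y)=(P-P_n)g_y$, and $B=\E\|W(\hat y)-W(0)\|$.
The first-order condition for $\thetahat_n$ says that $\hat y=W(\hat y)$, so $\|\hat y\|\le2$.
Equation~\eqref{eq:test} reads $\Delta=\E[\hat y]+\lambda\E[\thetahat_N-\thetahat_n]$.
Since $\E[W(0)]=0$ and $\E\|W(0)\|\le n^{-1/2}$,
\begin{equation}\label{eq:B}
\|\Delta\|\le B+\frac2N,\qquad\E\|\hat y\|\le B+\frac1{\sqrt n}.
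\end{equation}

\emph{Localization.}
We use the standard stability bound on excess risk~\cite{BE}. By the optimality of $\thetahat_n$, symmetry, and~\eqref{eq:move},
\[
\E[F_P(\thetahat_n)]-F_P(\theta(0))\le\E\big[R(\thetahat_n)-\hat R_{1:n}(\thetahat_n)\big]=\E\big[\ell(Z_N;\thetahat_{-N})-\ell(Z_N;\thetahat_{-1})\big]\le\frac{4}{\lambda N}.
\]
Integrating~\eqref{eq:self} gives $P\|g_y-g_0\|^2\le2\rho\big(F_P(\theta(y))-F_P(\theta(0))\big)$. Also $\|g_y-g_0\|\le2$. Therefore
\begin{equation}\label{eq:local}
\E\big[P\|g_{\hat y}-g_0\|^2\big]\le8\kb/n.
\end{equation}

\emph{Chaining.}
Fix $r>0$ with $\kappa r^2\le\kb/n$. Put $r_j=2^{-j}r$ and $\Lambda=\log(e+\E\|\hat y\|/r)$.
For $j\ge0$, let $\mathcal N_j$ be a maximal $r_j$-separated subset of $\R^d$, with weights $q_j(y)=(3+3\|y\|/r_j)^{-2d}$.
At most $2^{(i+2)d}$ of its points have $1+\|y\|/r_j\in[2^i,2^{i+1})$.
So the weights sum to at most $(4/9)^d\sum_{i\ge0}2^{-id}\le1$.
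Let $\hat y_j$ be a point of $\mathcal N_j$ nearest to $\hat y$. Then $\|\hat y_j-\hat y\|\le r_j$, and Jensen's inequality gives
\[
\E\big[\log(1/q_j(\hat y_j))\big]\le2d\log\big(6+3\E\|\hat y\|/r_j\big)\le Cd(\Lambda+j).
\]
Fix a $\frac12$-net of the unit sphere with at most $5^d$ points, each of weight $5^{-d}$.
Choose $\hat v$ in this net with $\langle\hat v,W(\hat y)-W(0)\rangle\ge\frac12\|W(\hat y)-W(0)\|$. Then
\[
\frac B2\le\E\big[(P-P_n)\langle\hat v,g_{\hat y_0}-g_0\rangle\big]+\sum_{j\ge1}\E\big[(P-P_n)\langle\hat v,g_{\hat y_j}-g_{\hat y_{j-1}}\rangle\big],
\]
where the telescoping series converges uniformly by~\eqref{eq:incr}.

Apply Lemma~\ref{lem:select} to each term, using product weights.
The first term is indexed by pairs $(v,y)$ with $y\in\mathcal N_0$. By~\eqref{eq:incr} and~\eqref{eq:local}, we may take $b=2$, $V=18\kb/n$, and $I=Cd\Lambda$.
The $j$th term of the sum is indexed by triples $(v,y,y')$ with $y\in\mathcal N_j$, $y'\in\mathcal N_{j-1}$, and $\|y-y'\|\le3r_j$.
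There we may take $b=3\kappa r_j$, $V=9\kappa r_j^2$, and $I=Cd(\Lambda+j)$.
Summing over $j$ and using $\kappa r^2\le\kb/n$ gives
\begin{equation}\label{eq:chain}
B\le C\,\frac{\sqrt{\kb d\Lambda}+(1+\kappa r)d\Lambda}{n}.
\end{equation}

\emph{Choice of $r$.}
Suppose first that $\kappa d\le n$, so that $\kb=\kappa>d$. Take $r=n^{-1/2}$.
Then $(1+\kappa r)d\le2\sqrt{\kappa d}$, and~\eqref{eq:chain} gives $B\le C\Lambda\sqrt{\kappa d}/n\le C\Lambda/\sqrt n$.
By~\eqref{eq:B}, $\Lambda\le\log(e+1+C\Lambda)$, so $\Lambda$ is bounded by an absolute constant. Thus $B\le C\sqrt{\kappa d}/n$.

Suppose instead that $\kappa d>n$. Since $\kappa>d$, we have $\kappa^2>n$, so $r=1/\kappa$ satisfies $\kappa r^2\le\kb/n$.
Now $\Lambda\le\log(e+2\kappa)\le2L$. Since $dL<\kb$, \eqref{eq:chain} gives $B\le C\sqrt{\kb dL}/n$.
In both cases, \eqref{eq:B} completes the proof.
\end{proof}

\begin{thebibliography}{ABF+24}

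\bibitem[AB07]{AB} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[ABF+24]{ABFLS} A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster. Conformal risk control. In \emph{ICLR}, 2024.

\bibitem[ADS26a]{ADS1} F. Areces, J. Duchi, and M. Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026.

\bibitem[ADS26b]{ADS2} F. Areces, J. C. Duchi, and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

\bibitem[ALG26]{ALG} T. Aldirawi, Y. Li, and W. Guo. Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. arXiv:2604.01502, 2026.

\bibitem[Ang26]{A26} A. N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

\bibitem[BE02]{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2, 2002.

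\bibitem[BI75]{BI} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16, 1975.

\bibitem[Dud74]{Dud} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.

\bibitem[GCC25]{GCC} I. Gibbs, J. J. Cherian, and E. J. Cand\`es. Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society, Series B}, 87, 2025.

\bibitem[Joh48]{John} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}, 1948.

\bibitem[Lei23]{Lei} Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. In \emph{COLT}, 2023.

\bibitem[MBM18]{MBM} S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 46, 2018.

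\bibitem[NN26]{NN} T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem[NNR20]{NNR} M. Nasz\'odi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. \emph{American Journal of Mathematics}, 142, 2020. arXiv:1705.01867.

\bibitem[RSU96]{RSU} P. Rilstone, V. K. Srivastava, and A. Ullah. The second-order bias and mean squared error of nonlinear estimators. \emph{Journal of Econometrics}, 75, 1996.

\bibitem[TR25]{TR} L. Tian and J. O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568, 2025.

\end{thebibliography}
\end{document}
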